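# Client Order Can Trap Federated Douglas–Rachford at a Saddle Point: A Sharp Information Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCDR combines Douglas–Rachford splitting with client reshuffling. Its stationarity guarantee holds for every client order and contains no heterogeneity term. We show that the order can nevertheless decide which kind of stationary point is reached. For small proximal coefficient $\eta$, orders chosen independently of the initial point avoid strict saddles almost surely. In contrast, a scheduler that observes the run can force linear convergence to a saddle from an open set of initial points, while every client participates honestly once per meta-epoch. This needs only $R\ge3$ rounds per meta-epoch and a generic, arbitrarily small difference between client Hessians. We also determine how much information the scheduler needs. If the saddle has negative Hessian eigenvalues $\lambda_1,\dots,\lambda_m$ and smallest positive eigenvalue $\mu$, then as $\eta\to0$ the threshold is

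$$(1+o(1))\,\frac{3R}{2R+1}\,\eta\sum_{j=1}^m(\mu-\lambda_j)\quad\text{nats per meta-epoch.}$$

## 1 Introduction

Client reshuffling divides federated training into meta-epochs, in each of which every client is served once. Zhang, Yu and Huang [2026] combine it with Douglas–Rachford (DR) splitting and prove that their method, FedCDR, finds an $\epsilon$-approximate stationary point in $O(\epsilon^{-1})$ meta-epochs. Their proof applies to each realized order, and their bound does not depend on how the clients differ.

This suggests that the order can safely be left to an arbitrary scheduler. However, stationarity does not distinguish minima from saddles. Saddles are usually excluded by random initialization, and a scheduler that reacts to the run is correlated with that initialization. We therefore ask:

> *Can the client order alone make FedCDR converge to a saddle point, and how much must the scheduler know to achieve this?*

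The question is delicate because FedCDR corrects client drift exactly. At a stationary point every order leaves the state unchanged, so the scheduler's influence vanishes as it nears its target. Our contributions are as follows.

- **Oblivious Orders Escape.** Every fixed sequence of orders avoids strict saddles from almost every initial point. We prove this for FedCDR's own initialization, which covers only a $d$-dimensional subset of the $nd$-dimensional state space.
- **Adaptive Orders Trap.** Under a generic rank condition, every nondegenerate saddle other than a local maximum can be reached from an open set of initial points.
- **A Sharp Threshold.** We prove asymptotically matching bounds, including the constant, on the information rate needed for trapping.

## 2 Related Work

**Client Reshuffling and DR Splitting.** Client reshuffling was studied by Malinovsky et al. [2023], and federated DR splitting by Tran-Dinh et al. [2021]. From Zhang et al. [2026] we use the algorithm and its descent inequality.

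**Saddle Avoidance.** Lee et al. [2019] establish saddle avoidance for many first-order methods through stable manifolds. Hong et al. [2018] treat distributed primal–dual methods with randomly initialized primal and dual variables. Muşat and Boumal [2026] allow time-varying maps, and Qiu et al. [2026] cover stochastic gradient descent (SGD) with random reshuffling. Chae and Kim [2026] handle a degenerate initialization by perturbing it. We need no perturbation, and our meta-epoch maps need not be invertible. To our knowledge, earlier work gives no threshold for orders that depend on the run.

**Choosing the Order.** Shumailov et al. [2021] demonstrate data-ordering attacks on SGD. Back-and-forth orders have been used to improve SGD [Rajput et al., 2022; Nguyen et al., 2026]. Here they serve as controls.

**Control with Limited Information.** Our rate is a form of invariance entropy [Colonius and Kawan, 2009]. Volume lower bounds, covering upper bounds and sums of shifted eigenvalues come from the data-rate theory of exponential stabilization [Nair and Evans, 2003; Colonius, 2012]. The covering mechanism also appears in blenders [Bonatti and Díaz, 1996]. The new work is to find the control that client order exerts in FedCDR, show that it suffices, and optimize over all orders.

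## 3 Preliminaries

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, with Euclidean norm $|\cdot|$. For $z=(z_1,\dots,z_n)\in\mathbb R^{nd}$, write $\bar z$ for the mean block, $\|z\|=\max_i|z_i|$, and $\operatorname{diam}z=\max_{i,j}|z_i-z_j|$. Vectors $\mathbf 1u=(u,\dots,u)$ are called *consensus vectors*.

**Assumption 1.** Each $f_i$ is $C^2$ and $L$-smooth.

Assumption 1 is in force throughout. At a stationary point $x^*$, let $H_i=\nabla^2f_i(x^*)$ and $H=\frac1n\sum_iH_i$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. The point is a *strict saddle* if $\lambda_1<0$.

When $H$ is nonsingular, let $E_-$ and $E_+$ be its negative and positive spectral subspaces, with orthogonal projections $\Pi_\pm$, and let $m=\dim E_-$. If $1\le m<d$, put

$$\mu=\lambda_{m+1},\qquad \Gamma=\sum_{j=1}^m(\mu-\lambda_j).$$

**Assumption 2** (Coupled saddle). $H$ is nonsingular, $1\le m<d$, and $\mu$ is simple with unit eigenvector $v$. The smallest $H$-invariant subspace containing all $\Pi_-H_iv$ is $E_-$.

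If $H$ has simple spectrum, the last condition says that each eigenvector $e_j\in E_-$ has $\langle e_j,H_iv\rangle\ne0$ for some $i$. This holds for almost every tuple $(H_i)$ with mean $H$. It survives replacing $H_i$ by $H+\epsilon(H_i-H)$ for any $\epsilon>0$.

An *order* $\pi=(S_1,\dots,S_R)$ is an ordered partition of the clients into $R=n/C$ batches of size $C$. Its reversal is $\check\pi$. A *word* is a finite sequence of orders.

**Definition 1** (Scheduler and rate). A scheduler assigns an infinite sequence of orders to each initial point $u\in\mathbb R^d$. If these sequences have $N_T$ distinct prefixes of length $T$, its rate is $\limsup_{T}T^{-1}\log N_T$.

This includes every deterministic feedback rule. A fixed sequence has rate zero.

**Definition 2** (Trapping). A scheduler traps $x^*$ if the set of initial points from which the server models converge to $x^*$ is not Lebesgue null.

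## 4 Algorithm

We study FedCDR with exact proximal steps and relaxation $\alpha=1$. Its state is the vector $z$ of local models, initialized at $z^0=\mathbf 1u$. The server holds

$$x=\frac1n\sum_j\bigl(z_j-\eta\nabla f_j(z_j)\bigr),$$

and each client in the current batch computes $z_i^+$ from

$$z_i^++\eta\nabla f_i(z_i^+)=x+\eta\nabla f_i(z_i).\tag{1}$$

This is Algorithm 1 of Zhang et al. [2026] after eliminating $y_i=z_i+\eta\nabla f_i(z_i)$.

Let $\eta<1/(2L)$. A meta-epoch with order $\pi$ is then a $C^1$ map $F_\pi$, and $z^t$ denotes the state after $t$ meta-epochs. By (1),

$$(1-\eta L)|z_i^+-x^*|\le|x-x^*|+\eta L|z_i-x^*|.$$

Hence the server models converge to a stationary point $x^*$ exactly when $z^t\to\mathbf 1x^*$.

We use the following result, whose proof needs only smoothness.

**Descent property** [Zhang et al., 2026, Lemmas 15–17 and (108)–(109)]. *The potential*

$$\mathcal D(z)=\frac1n\sum_i\Bigl[f_i(z_i)+\langle\nabla f_i(z_i),x-z_i\rangle+\frac1{2\eta}|x-z_i|^2\Bigr]$$

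*is nonincreasing in each round, with $f(x)\le\mathcal D(z)$ and $\mathcal D(\mathbf 1u)\le f(u)$. For some $c>0$, every meta-epoch decreases it by at least $c\|F_\pi(z)-z\|^2+c\sum|\nabla f(x)|^2$, where the sum is over that meta-epoch's server models.*

**The trapping scheduler.** A *sweep* is a pair of meta-epochs $(\pi,\check\pi)$. Our scheduler has a finite codebook of words made of sweeps, and a cone of states with vertex $\mathbf 1x^*$. It repeatedly selects a codeword that returns the state to the cone, closer to the vertex by a fixed factor. Appendix C constructs both objects.

## 5 Convergence Analysis

**Oblivious orders.** We begin with orders that do not depend on the initial point.

**Theorem 1.** *Let $\eta\le1/(400L)$. For every fixed sequence of orders, the set of $u\in\mathbb R^d$ from which FedCDR converges to a strict saddle is Lebesgue null.*

**Corollary 2.** *Let $\eta\le1/(400L)$. If $u$ has a density and the orders are independent of $u$, as in random reshuffling, then FedCDR converges to a strict saddle with probability zero.*

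**Adaptive orders.** Put $c_R=3R/(2R+1)$. In the next statements, the losses, $n$ and $C$ are fixed.

**Theorem 3.** *Let $R\ge3$, let $x^*$ satisfy Assumption 2, and let $\epsilon>0$. For all sufficiently small $\eta$, there is a scheduler of rate at most $(c_R\Gamma+\epsilon)\eta$ under which FedCDR converges linearly to $x^*$ from an open set whose closure contains $x^*$.*

**Theorem 4.** *Let $x^*$ be a strict saddle with nonsingular $H$. There is $K$ such that the following hold for all sufficiently small $\eta$.*

*(i) If $m<d$, every scheduler that traps $x^*$ has rate at least $c_R\Gamma\eta-K\eta^2$.*

*(ii) If $m=d$, no run from $u\neq x^*$ converges to $x^*$.*

**Corollary 5.** *Let $R\ge3$ and let $x^*$ satisfy Assumption 2. The infimum $h^*(\eta)$ of the rates of schedulers that trap $x^*$ satisfies*

$$\lim_{\eta\to0}\frac{h^*(\eta)}{\eta}=\frac{3R}{2R+1}\sum_{j=1}^m(\mu-\lambda_j).$$

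**Discussion.** The three theorems are proved in Appendices B–D. Each part of the threshold has a meaning.

- The terms $-\lambda_j$ measure the growth of the escape directions.
- The term $\mu$ appears because the scheduler's influence shrinks with the distance to the saddle.
- The factor $c_R\eta$ is the least gradient-flow time that a meta-epoch can represent on average. Back-and-forth orders attain it.

Thus one bit of feedback every $\Theta(1/(\eta\Gamma))$ meta-epochs suffices. The amount of heterogeneity affects the width of the trap and how small $\eta$ must be, but not the limiting threshold.

## 6 Examples

The trap can contain the entire support of the initialization.

**Proposition 6.** *Let $R\ge3$, $\eta\le1/(400L)$ and $\delta>0$, and let $u$ have a density with bounded support in $\mathbb R^2$. There are losses satisfying Assumption 1, with $f$ coercive and $\|\nabla^2f_i-\nabla^2f\|\le\delta$, such that:*

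*(i) random reshuffling converges to a global minimizer almost surely;*

*(ii) some scheduler converges almost surely to a strict saddle $x^*$ with $f(x^*)-\min f\ge0.99\,(f(u)-\min f)$.*

For quadratic losses we can measure the trap and show that heterogeneity is necessary.

**Proposition 7.** *Let $f_i(x)=\frac12\langle x,H_ix\rangle$.*

*(i) If $\eta<1/(2L)$ and the $H_i$ share an eigenvector $w$ with $\langle w,Hw\rangle<0$, no scheduler traps $0$.*

*(ii) Under Assumption 2 with $R\ge3$, the initial points from which some sequence of orders converges to $0$ have standard Gaussian measure $\Theta(\eta^m)$ as $\eta\to0$.*

In particular, for $R\ge3$ and small $\eta$, a planar quadratic saddle with $\lambda_1<0<\lambda_2$ can be trapped if and only if the client Hessians do not all commute.

## 7 Conclusion

Client order and data heterogeneity are absent from the first-order guarantee of FedCDR, but together they can determine the type of its limit. Independent reshuffling avoids strict saddles. A scheduler with a small amount of feedback, which we determine asymptotically, can converge to them.

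## A Auxiliary Lemmas

Let $P_\pi$ be the meta-epoch map at $\eta=0$, in which each active block is replaced by the current mean. It is a stochastic matrix acting on blocks. Assume $\eta L\le1/400$, and put

$$\kappa=9\eta L,\qquad\mathcal K=\{\delta\in\mathbb R^{nd}:\operatorname{diam}\delta\le8\kappa\|\delta\|\}.$$

**Lemma 8.** *We have $\operatorname{diam}P_\pi\delta\le\frac12\operatorname{diam}\delta$, and $F_\pi-P_\pi$ is $\kappa$-Lipschitz. Moreover, whenever $\|\delta'-P_\pi\delta\|\le\kappa\|\delta\|$:*

*(a) if $\delta\in\mathcal K$, then $\delta'\in\mathcal K$ and $\|\delta'\|\ge0.79\|\delta\|$;*

*(b) if $\delta\notin\mathcal K$, then $\operatorname{diam}\delta'\le0.75\operatorname{diam}\delta$.*

*Proof.* Let $j\in S_k$. The old block $j$ has weight at least $1/n$ in the means used in rounds $1,\dots,k$. The $kC$ clients served in those rounds retain this weight, so it has weight at least $k/(Rn)$ in all later means. Thus every entry in column $j$ of $P_\pi$ is at least $k/(Rn)$. These bounds sum to $(R+1)/(2R)\ge1/2$, which gives the diameter estimate.

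Suppose each averaging update has an error of norm at most $\nu$. The accumulated error in batch $k$ then satisfies

$$\mathcal E_k\le\nu+\frac1R\sum_{j<k}\mathcal E_j,\qquad\text{so}\qquad\mathcal E_k\le e\nu.\tag{2}$$

By (1), the difference of two runs follows the averaging update with $\nu=3\eta LM$, where $M$ is its largest norm during the meta-epoch. If it starts at $\delta$, then $M\le\|\delta\|+3e\eta LM$. Hence $e\nu\le\kappa\|\delta\|$, which is the Lipschitz bound.

It follows that $\operatorname{diam}\delta'\le\frac12\operatorname{diam}\delta+2\kappa\|\delta\|$, giving (b). If $\delta\in\mathcal K$, every convex combination of its blocks has norm at least $(1-8\kappa)\|\delta\|$. Thus $\|\delta'\|\ge(1-9\kappa)\|\delta\|\ge0.79\|\delta\|$, and $\operatorname{diam}\delta'\le6\kappa\|\delta\|\le8\kappa\|\delta'\|$. ∎

Two runs with the same orders start with a consensus difference, so their difference stays in $\mathcal K$. Since $|\bar\delta|\ge(1-8\kappa)\|\delta\|$ on $\mathcal K$, the map $u\mapsto\bar z^t(u)$ is bi-Lipschitz for fixed orders and fixed $t$. Parts (a) and (b) also apply to Jacobians of $F_\pi$.

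Next define the *clock recursion* on $\xi\in\mathbb R^n$, in which each active client sets $\xi_i^+=\bar\xi+1$. Write

$$k'=R+1-k,\qquad t_k=\frac{k(k-1)}2,\qquad\Sigma=\frac{R(R+1)}2,\qquad a=\frac6{(R+1)(2R+1)}.$$

Direct calculation gives

$$a\Sigma=c_R,\qquad a\sum_{k=1}^R(\Sigma-t_k)=R,\qquad\Sigma+t_k-t_{k'}=Rk.\tag{3}$$

Let $\xi^\pi$ assign the value $at_k$ to the $k$th batch of $\pi$.

**Lemma 9.** *A meta-epoch with order $\check\pi$ maps $\xi^\pi$ to $\xi^{\check\pi}+c_R\mathbf 1$. Starting from $\xi=0$, any $T$ meta-epochs give $c_R(T-1)\le\xi_i\le eT$ and $\operatorname{diam}\xi\le2e$.*

*Proof.* Start from $\xi^\pi$ and use any order. We show by induction that the value assigned in round $k$ is at least $c_R+at_k$. The $k'C$ clients not yet served have total value at least $Ca\sum_{j\le k'}t_j$. So the assigned value is at least

$$1+\frac1R\Bigl[\sum_{j<k}(c_R+at_j)+a\sum_{j\le k'}t_j\Bigr]=c_R+at_k.$$

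The equality follows from (3): it holds for $k=1$, and both sides increase by $ak$ from $k$ to $k+1$. For the order $\check\pi$, all the inequalities are equalities.

The recursion is monotone and commutes with adding constants. Since $0\ge\xi^\pi-c_R\mathbf 1$, iteration gives the lower bound. The other bounds follow from (2) with $\nu=1$ and the halving of diameters. ∎

From now on we translate the stationary point under study to $0$. Let $A_\pi=DF_\pi(0)$, and let $A_w$ be the corresponding product for a word $w$. The matrix $A_\pi$ is the meta-epoch map for the losses $\frac12\langle x,H_ix\rangle$, whose rounds are

$$z_i^+=\bar z-\eta\Bigl[\frac1n\sum_jH_jz_j+H_i(z_i^+-z_i)\Bigr].\tag{4}$$

## B Proofs for Oblivious Orders

Fix a strict saddle, possibly degenerate, and a unit eigenvector $e_1$ for $\lambda_1$.

**Lemma 10.** *There are a quadratic form $\mathcal Q$ and constants $b,c_0>0$ such that $\mathcal Q(\mathbf 1e_1)>0$ and, for every $\pi$ and $z$,*

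$$\mathcal Q(A_\pi z)\ge(1+b)\mathcal Q(z)+c_0\|z\|^2.$$

*Proof.* The potential of the quadratic problem is

$$\mathcal D(z)=\tfrac12\langle x,Hx\rangle+\frac1{2n}\sum_i\langle x-z_i,(\eta^{-1}I-H_i)(x-z_i)\rangle.$$

Put $\Delta=\|A_\pi z-z\|$. Each block is updated exactly once, so $\Delta=0$ exactly when $z\in\mathbf 1\ker H$. The potential is invariant under translation by this subspace. Hence $|\mathcal D(z)|\le K\Delta^2$ for some $K$.

Let $\ell(z)$ be the norm of the projection of $\bar z$ onto $\ker H$. Then $\Delta^2+\ell^2$ is equivalent to $\|z\|^2$. Set $\mathcal Q=-\mathcal D-\theta\ell^2$. The descent property gives

$$\begin{aligned}\mathcal Q(A_\pi z)-(1+b)\mathcal Q(z)&\ge c\Delta^2-\theta(2\ell\Delta+\Delta^2)-bK\Delta^2+b\theta\ell^2\\&\ge(c-\theta-bK-2\theta/b)\Delta^2+\tfrac12b\theta\ell^2.\end{aligned}$$

Choose $b$ and then $\theta$ small. Finally, $\mathcal Q(\mathbf 1e_1)\ge-\lambda_1/2>0$. ∎

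**Lemma 11.** *There are $T_1$ and a closed ball $\mathcal O$ about $0$ with the following property. If $V\subset\mathcal K$ is a $d$-dimensional subspace and $B$ is a product of $T_1$ Jacobians $DF_\pi$ evaluated in $\mathcal O$, then $\mathcal Q$ is positive somewhere on $BV$.*

*Proof.* First let $B=A_w$ for a word of length $T$, and let $g_t$ be the orbit of $\mathbf 1e_1$. Lemma 10 gives $\mathcal Q(g_T)\ge c_0\|g_{T-1}\|^2\ge\frac12c_0\|g_T\|^2$.

By Lemma 8(a), $A_wV$ is a $d$-dimensional subspace of $\mathcal K$, so taking the mean maps it onto $\mathbb R^d$. Choose an orbit $g_t'$ with $g_0'\in V$ and $\bar g_T'=\bar g_T$.

If $g_t-g_t'\in\mathcal K$ for some $t\le T$, then $g_T-g_T'$ lies in $\mathcal K$ and has zero mean, so it vanishes. Otherwise Lemma 8(b) applies at every step. In both cases,

$$\|g_T-g_T'\|\le\operatorname{diam}(g_T-g_T')\le2(0.75/0.79)^T\bigl(\|g_T\|+\|g_T'\|\bigr).$$

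For a large $T=T_1$, uniformly in $w$ and $V$, we obtain

$$\mathcal Q(A_wg_0')\ge\tfrac14c_0\|g'_{T_1}\|^2\ge\tfrac14c_0(0.79)^{2T_1}\|g_0'\|^2>0.$$

This uniform margin persists for all products sufficiently close to $A_w$. ∎

**Proof of Theorem 1 and Corollary 2.** Fix the orders. By Lemma 10, we may shrink $\mathcal O$ so that $\mathcal Q(Bz)\ge(1+b)\mathcal Q(z)$ whenever $B$ is an average of $DF_\pi$ over a segment in $\mathcal O$.

Let $E$ be the closed set of $u$ with $z^t(u)\in\mathcal O$ for all $t\ge T_0$. For $u,u'\in E$ and $t\ge T_0$,

$$\mathcal Q\bigl(z^t(u)-z^t(u')\bigr)\le0,$$

because a positive value would grow without bound.

If $E$ has positive measure, it has a density point $u$. Every direction at $u$ is a limit of secant directions of $E$. So $\mathcal Q\le0$ on the range of $Dz^t(u)$ for all $t\ge T_0$. But at $t=T_0$ this range is a $d$-dimensional subspace of $\mathcal K$, and Lemma 11 gives a contradiction at $t=T_0+T_1$. Hence $E$ is null.

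The interiors of countably many such balls cover all states $\mathbf 1x^*$ with $x^*$ a strict saddle. Taking the union over these balls and over $T_0$ proves the theorem. The union is jointly Borel in $u$ and the orders, so Fubini's theorem gives the corollary. ∎

## C Proof of the Trapping Theorem

Write each block as $z_i=p_i+\eta q_i$, with $p_i\in E_+$ and $q_i\in E_-$. Let $M_\pi(\eta)$ be the matrix of the linearized sweep $(\pi,\check\pi)$ in these coordinates. Define

$$J_\pi=\frac{a^2(2R-1)}{2c_R\,C}\sum_{k=1}^Rkk'\sum_{i\in S_k}H_i,\qquad G_\pi(p,q)=\bigl(-Hp,\;-Hq+\Pi_-J_\pi Hp\bigr).$$

The next lemma identifies the control exerted by the order.

**Lemma 12.** *There is a linear map $\mathcal P_\pi:\mathbb R^{nd}\to\mathbb R^d$ with $\mathcal P_\pi\mathbf 1=I$ such that, for every $s>0$,*

$$\lim_{\eta\to0}M_\pi(\eta)^{\lceil s/(2c_R\eta)\rceil}=\mathbf 1e^{sG_\pi}\mathcal P_\pi.$$

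*Proof.* **Step 1: The map at $\eta=0$.** If $Y_i$ denotes the bracket in (4), the rounds become

$$p_i^+=\bar p-\eta\Pi_+Y_i,\qquad q_i^+=\bar q-\Pi_-Y_i.\tag{5}$$

At $\eta=0$ this system is triangular and uniquely solvable, so $M_\pi$ is analytic near $0$.

The matrix $M_\pi(0)$ is block triangular with diagonal blocks $P_{\check\pi}P_\pi$. It fixes consensus vectors, because $\Pi_-Hp=0$. Modulo consensus vectors, its spectral radius is at most $1/4$. Its powers therefore converge to a projection $\mathbf 1\mathcal P_\pi$. In an adapted norm, $\|M_\pi(\eta)\|\le1+O(\eta)$, so powers up to order $O(1/\eta)$ stay bounded.

**Step 2: An approximate solution.** Fix $(p,q)$ and put $\varepsilon_i=\Pi_-H_iHp$, so that $\sum_i\varepsilon_i=0$. Run the clock recursion from $\xi^{\check\pi}$. By Lemma 9, the sweep adds $2c_R$ to every entry. Substitution shows that

$$p_i=p-\eta\xi_iHp,\qquad q_i=q-\eta\xi_iHq+\eta\chi_i\tag{6}$$

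satisfies (5) up to $O(\eta^2)$, provided that active clients update by

$$\chi_i^+=\bar\chi+\frac1n\sum_j\xi_j\varepsilon_j+(\xi_i^+-\xi_i)\varepsilon_i.\tag{7}$$

Over a sweep, (7) is affine with linear part $P_{\check\pi}P_\pi$, which contracts modulo consensus. We can therefore choose the initial $\chi$, linearly in $p$, so that the sweep adds the same vector $\gamma$ to every $\chi_i$.

**Step 3: Computing $\gamma$.** Consider one meta-epoch. Index the batches by their position in it, and let $\varepsilon_{(k)}$ and $\chi_{(k)}$ be batch means. Up to a common constant, the clock of batch $j$ changes from $a(t_j-Rj)$ to $at_j$. Thus (7) gives

$$R\chi_{(k)}^+=\sum_{j<k}\chi_{(j)}^++\sum_{j\ge k}\chi_{(j)}+R\phi_k,$$

$$\phi_k=a\Bigl[\frac1R\sum_jt_j\varepsilon_{(j)}-\sum_{j\ge k}j\varepsilon_{(j)}+Rk\,\varepsilon_{(k)}\Bigr].$$

Multiply the first equation by $k'$ and sum over $k$. By (3),

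$$\sum_k(\Sigma-t_k)\chi_{(k)}^+=\sum_k(\Sigma-t_{k'})\chi_{(k)}+R\sum_kk'\phi_k.$$

Reversal exchanges $k$ and $k'$, so these identities telescope over the sweep. The weights sum to $R/a$. Hence each of the two meta-epochs contributes to $\gamma$ the amount

$$a\sum_kk'\phi_k=a^2\sum_j\omega_j\varepsilon_{(j)},\qquad\omega_j=\frac{R+1}2t_j-j(Rj-t_j)+Rjj'.$$

Since $j+j'=R+1$, the following hold up to terms independent of $j$:

$$t_j+t_{j'}\equiv-jj',\qquad j^2+j'^2\equiv-2jj',\qquad jt_j+j't_{j'}\equiv-\frac{3R+1}2jj'.$$

Therefore $\omega_j+\omega_{j'}\equiv(2R-1)jj'$. The constants drop out because $\sum_j\varepsilon_{(j)}=0$. With batches indexed by $\pi$,

$$\gamma=a^2(2R-1)\sum_jjj'\varepsilon_{(j)}=2c_R\Pi_-J_\pi Hp.$$

**Step 4: Passing to the limit.** Let $V_\eta=\mathbf 1+O(\eta)$ send $(p,q)$ to the initial state (6). Steps 2 and 3 show that

$$M_\pi(\eta)V_\eta=V_\eta(I+2c_R\eta G_\pi)+O(\eta^2).$$

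Iterating, with the power bound of Step 1, proves the lemma on consensus vectors. Dropping a fixed number $k$ of factors does not change this limit. For a general vector, split off the first $k$ factors, let $\eta\to0$, and then let $k\to\infty$, using $M_\pi(0)^k\to\mathbf 1\mathcal P_\pi$. ∎

**Lemma 13.** *Under the hypotheses of Theorem 3, there are $\rho,K_0>0$ such that the following holds for every $s\ge1$. There are at most $K_0e^{s\Gamma}$ matrices $\Psi_l$, each a finite product of factors $e^{s_kG_{\pi_k}}$ with $s_k>0$ and $\sum_ks_k=s$, such that every $\zeta\in E_-$ with $|\zeta|\le\rho$ has an index $l$ with*

$$\Psi_l(v,\zeta)=e^{-\mu s}(v,\zeta'),\qquad|\zeta'|\le\rho/2.$$

*Proof.* Along the flow of $G_\pi$ from $p=v$, the variable $\zeta(\tau)=e^{\mu\tau}q(\tau)$ satisfies

$$\dot\zeta=B\zeta+b_\pi,\qquad B=(\mu I-H)|_{E_-},\qquad b_\pi=\mu\Pi_-J_\pi v.$$

All $b_\pi$ lie in $U=\operatorname{span}_i\Pi_-H_iv$. Their average over all orders is zero, since the average of $J_\pi$ is a multiple of $H$.

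For $R\ge3$, the weights $kk'$ of the first two batches differ. Exchanging clients $i$ and $j$ between these batches changes $b_\pi$ by a nonzero multiple of $\Pi_-(H_i-H_j)v$. These vectors span $U$, because $\Pi_-Hv=0$. Hence $\mathcal U=\operatorname{conv}\{b_\pi\}$ is a neighborhood of $0$ in $U$.

The map $b\mapsto\int_0^1e^{-\tau B}b(\tau)\,d\tau$ sends continuous $U$-valued functions onto $E_-$. Indeed, a vector orthogonal to its range is orthogonal to every $B^kU$, so it vanishes by Assumption 2. Thus, for some $\rho>0$, every $\zeta_l$ in the $\rho$-ball equals $-\int_0^1e^{-\tau B}b(\tau)\,d\tau$ for a continuous $\mathcal U$-valued control $b$. Extending this control by zero gives

$$\zeta(s)=e^{sB}\bigl(\zeta(0)-\zeta_l\bigr).$$

In the eigenbasis of $B$, cover the ball by boxes with sides $\rho e^{-s(\mu-\lambda_j)}/(4\sqrt m)$. At most $K_0e^{s\Gamma}$ boxes are needed, where $K_0$ depends only on $m$. Choose a point $\zeta_l$ of the ball in each box. Its control gives $|\zeta(s)|\le\rho/4$ throughout that box.

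Finally, divide $[0,s]$ into short intervals. On each, replace the control by the values $b_\pi$, used for times proportional to its convex coefficients at the left endpoint. For a sufficiently fine partition, this changes $\zeta(s)$ by at most $\rho/4$, independently of $\zeta(0)$. ∎

**Proof of Theorem 3.** Fix $s\ge1$ with $c_R(\log K_0)/s\le\epsilon$. Form the $l$th codeword by replacing each factor $e^{s_kG_{\pi_k}}$ of $\Psi_l$ with $\lceil s_k/(2c_R\eta)\rceil$ sweeps of $\pi_k$. By Lemma 12, its rescaled linearization converges as $\eta\to0$ to a matrix $W_l$. The range of $W_l$ consists of consensus vectors, and $W_l\mathbf 1=\mathbf 1\Psi_l$.

Every rescaled state with $r=\langle v,\bar p\rangle>0$ has the unique form

$$r\bigl(\mathbf 1(v+w,\zeta)+\chi\bigr),\qquad w\in E_+\cap v^\perp,\quad\zeta\in E_-,\quad\bar\chi=0.$$

Let $\mathcal C$ be the cone defined by $|w|\le\beta$, $|\zeta|\le\rho$ and $\|\chi\|\le\beta'$. Take a point of $\mathcal C$ with $r=1$, and choose $l$ by Lemma 13. If $\chi=0$, its image under $W_l$ has

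$$r'=e^{-\mu s},\qquad|w'|\le\theta\beta,\qquad|\zeta'|\le\rho/2+O(\beta),\qquad\chi'=0.$$

Here $\theta<1$, because $\mu$ is the simple smallest eigenvalue on $E_+$. A nonzero $\chi$ changes $r'$, $w'$ and $\zeta'$ by $O(\beta')$ and leaves $\chi'=0$.

Choose $\beta$ small and then $\beta'$ much smaller. The image now satisfies the three cone inequalities and $r'<1$, all with a uniform margin. The same holds for every matrix close enough to $W_l$. In particular, it holds for the rescaled linearization when $\eta$ is small.

Fix such an $\eta$. Each nonlinear codeword map differs from its linearization by $o(\|z\|)$. So there are $r_0>0$ and $\theta'<1$ such that every state in $\mathcal C$ with $r\le r_0$ is mapped by some codeword into $\mathcal C$ with $r'\le\theta'r$.

The scheduler repeatedly applies the first such codeword. There are finitely many codewords and the maps are Lipschitz, so the whole run converges linearly to $0$. This applies to the open set of initial points

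$$u=r(v+w+\eta\zeta),\qquad0<r<r_0,\quad|w|<\beta,\quad|\zeta|<\rho.\tag{8}$$

From all other initial points, the scheduler repeats the first codeword.

Each codeword lasts at least $s/(c_R\eta)$ meta-epochs. Hence $N_T\le(K_0e^{s\Gamma})^{1+c_R\eta T/s}$, and the rate is at most $(c_R\Gamma+\epsilon)\eta$. ∎

## D Proof of the Information Lower Bound

Let $N=\lceil1/\eta\rceil$. In this section, $O(\cdot)$ is uniform over orders as $\eta\to0$.

**Lemma 14.** *There is $K_1$ such that, for small $\eta$, there is a closed ball $\mathcal O$ about $0$ with the following property. Suppose two runs use the same orders and lie in $\mathcal O$ at times $t,\dots,t+N$. The differences $\delta,\delta'$ of their means at times $t$ and $t+N$ satisfy*

$$|\delta'-e^{-sH}\delta|\le K_1\eta|\delta|.\tag{9}$$

*Here $s$ depends only on the $N$ intervening orders, and $1/2\le c_R\eta(N-1)\le s\le3$.*

*Proof.* Run the clock recursion from $0$ along the word $w$ of intervening orders, and let $s$ be the final value of $\eta\bar\xi$. Lemma 9 gives the bounds on $s$.

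Set $z_i=e^{-\eta\xi_iH}\delta$. In any round, put $g=e^{-\eta\bar\xi H}\delta$. The clock has bounded diameter, so

$$z_j=g-\eta(\xi_j-\bar\xi)Hg+O(\eta^2|\delta|),\qquad z_i^+=g-\eta Hg+O(\eta^2|\delta|).$$

Thus (4) holds up to $O(\eta^2|\delta|)$. Since $\|A_\pi\|\le1+\kappa$, summing the errors gives $A_w\mathbf 1\delta=\mathbf 1e^{-sH}\delta+O(\eta|\delta|)$.

The difference of the actual states lies in $\mathcal K$, so it equals $\mathbf 1\delta+O(\eta|\delta|)$. It is propagated by a product of $N$ averaged Jacobians. For small $\mathcal O$, this product is within $\eta$ of $A_w$. ∎

**Proof of Theorem 4.** Write $\delta_\pm=\Pi_\pm\delta$. For small $\eta$, (9) shows that the cone $|\delta_+|\le|\delta_-|$ is invariant. Within it, $|\delta_-|$ grows by a factor of at least $e^{|\lambda_m|/2}-2K_1\eta>1$ every $N$ meta-epochs.

**Step 1: A trapped run converges quickly.** Suppose a run stays in $\mathcal O$ from time $T_0$ on. Compare it with the constant run from $u=0$. At the times $T_0+jN$ it must satisfy $|\bar z_-|\le|\bar z_+|$, since otherwise it would be unbounded.

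If $m=d$, this gives $\bar z^{T_0}=0$. The map $u\mapsto\bar z^{T_0}$ is injective, so $u=0$, proving (ii).

If $m<d$, (9) shows that the $j$th block of $N$ meta-epochs multiplies $|\bar z_+|$ by at most $e^{-\mu s_j+K_2\eta}$, for a constant $K_2$. Let $\sigma=s_1+\dots+s_J$, and let $r_0$ be the radius of $\mathcal O$. Then

$$|\bar z_-^{\,T_0+JN}|\le r_0e^{-\mu\sigma+K_2\eta J}.\tag{10}$$

**Step 2: One word serves a small volume.** Fix a word $w$ of length $T_0+JN$. Consider all runs that use $w$, lie in $\mathcal O$ at times $T_0,\dots,T_0+JN$, and satisfy (10). Their means at time $T_0$ form a compact set $Z_w$.

Take a slice of $Z_w$ parallel to $E_-$. Let $X_j\subset E_-$ be the set of values $\bar z_-^{\,T_0+jN}$ of the runs in this slice. Differences between these runs start with $\delta_+=0$, so they stay in the invariant cone. By (9),

$$|\delta_-|\le(1-2K_1\eta)^{-1}|e^{s_jH}\delta_-'|.$$

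Thus $X_{j-1}$ is the image of $e^{s_jH}X_j$ under a $(1+O(\eta))$-Lipschitz map. Consequently,

$$\operatorname{vol}_mX_{j-1}\le\exp\Bigl(s_j\sum_{l\le m}\lambda_l+O(\eta)\Bigr)\operatorname{vol}_mX_j.$$

Bound $\operatorname{vol}_mX_J$ using (10), and integrate over the slices. Since $\sigma\ge c_R\eta(N-1)J$ and $N\ge1/\eta$,

$$\operatorname{vol}_dZ_w\le K_3e^{-\Gamma\sigma+O(\eta J)}\le K_3e^{-JN(c_R\Gamma\eta-K\eta^2)},\tag{11}$$

where $K_3$ is independent of $J$ and $w$.

**Step 3: Counting words.** Let a scheduler have rate less than some $h<c_R\Gamma\eta-K\eta^2$. Fix $T_0$ and a prefix of length $T_0$. Let $E$ be the set of initial points that receive this prefix and stay in $\mathcal O$ from time $T_0$ on.

For large $J$, the set $\bar z^{T_0}(E)$ is covered by at most $e^{h(T_0+JN)}$ sets $Z_w$. By (11), their total volume tends to zero. So $\bar z^{T_0}(E)$ is null, and $E$ is null because $u\mapsto\bar z^{T_0}$ is bi-Lipschitz. A countable union over $T_0$ and the prefixes shows that the scheduler does not trap $0$. This proves (i). ∎

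Corollary 5 follows from Theorem 3 and Theorem 4(i).

## E Proofs for the Examples

**Proof of Proposition 6.** Let $\theta_1=1$, $\theta_2=-1$, and $\theta_i=0$ otherwise. Define

$$g_i(x_1,x_2)=\tfrac12(x_1^2+x_2^2)-2\sqrt{1+x_2^2}+\theta_ix_1x_2.$$

These functions are $2$-smooth. Their mean $g$ is coercive. Its only stationary points are the global minimizers $(0,\pm\sqrt3)$ and the saddle $0$, which satisfies Assumption 2.

Set $f_i(x)=\epsilon r^2g_i(u_0+x/r)$. After an affine change of variables, FedCDR on $(f_i)$ with coefficient $\eta$ is FedCDR on $(g_i)$ with coefficient $\epsilon\eta$. Choose $\epsilon\le\min\{L/2,\delta\}$ small enough for Theorem 3 to apply.

Choose a ball, with center $u_0$, that lies in the resulting open trap and is so close to $0$ that $0.99\,(g-\min g)\le g(0)-\min g$ on it. For large $r$, the map $x\mapsto u_0+x/r$ sends the support of $u$ into this ball. This proves (ii).

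By the descent property, every run is bounded, and both its steps and its gradients tend to zero. Its limit set is therefore a connected set of stationary points, hence a single point. Corollary 2 excludes the saddle almost surely, which proves (i). ∎

**Proof of Proposition 7.** (i) The coordinate along $w$ follows one-dimensional FedCDR for quadratics whose mean curvature is negative. The inequality $f(x)\le f(u)$ for that problem gives $|\langle w,x\rangle|\ge|\langle w,u\rangle|$ in every round. So convergence to $0$ requires $u\perp w$.

(ii) The dynamics are linear, so (8) holds with $r_0=\infty$, and $\beta,\rho$ do not depend on $\eta$. This set has Gaussian measure $\Omega(\eta^m)$.

Conversely, (9) holds globally. Choose $K_4$ with $e^{|\lambda_m|/2}-K_1/K_4>1$. If $|\delta_-|\ge K_4\eta|\delta_+|$ and $\eta$ is small, then

$$|\delta_-'|\ge\bigl(e^{|\lambda_m|/2}-K_1\eta-K_1/K_4\bigr)|\delta_-|,\qquad K_4\eta|\delta_+'|\le|\delta_-|.$$

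This cone is therefore invariant and expanding for all orders. Convergence to $0$ requires $|u_-|\le K_4\eta|u_+|$, an event of Gaussian measure $O(\eta^m)$. ∎

## F Limitations

The results concern exact proximal steps with $\alpha=1$. The trapping cone narrows toward the saddle, so the construction does not cover persistent noise in the local solver. The constant $1/400$ is not optimized, and Theorem 1 does not reach the value $\eta=1/(4L)$ used in the corollaries of Zhang et al. [2026]. The threshold is asymptotic in $\eta$, and whether trapping is possible with $R=2$ remains open.
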